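# Credibility Intervals for ℓ1 Trend Filtering and Reproduction Numbers: Gaussian Limit, Exact Coverage and Contraction Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credibility intervals for the Covid19 reproduction number, and for many other signals with few changes of trend, are obtained by reading a penalty $\lambda\|D\theta\|_1$ on $k$-th order differences as a prior. This work determines what these intervals are and when they can be trusted. The main result is a finite-sample Bernstein–von Mises theorem for smooth log-concave likelihoods. Each posterior marginal is close in total variation to a Gaussian law whose center is not the maximum a posteriori (MAP), but the minimizer of an explicit smooth criterion. The exact frequentist coverage and the exact contraction rate follow. For $n$ observations, second order differences and signals whose slope has bounded variation, three scales of $\lambda$ appear. At $\lambda\asymp n^{6/5}$, where the MAP is minimax, the intervals are valid at every date, changes of trend included, and nominal 95% intervals have limiting coverage 97.6%. Validity is lost at $\lambda\asymp n^{4/3}$. The posterior contracts fastest at $\lambda\asymp n^{3/2}$, but only at the rate of linear smoothers, and no data-driven choice or hyperprior does better. The coverage theorem is also established for the Poisson renewal model of epidemic monitoring.

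## I. Introduction

**Context.** Fort, Pascal, Abry and Pustelnik [1] start from a nonsmooth functional whose minimizer is a piecewise linear estimate of the reproduction number. They keep its regularization parameter, read the functional as a negative log-posterior, and design proximal samplers to compute credibility intervals. Such intervals are needed most when the trend changes. The results of [1] ensure that the samplers target the posterior. They leave open whether the intervals contain the true signal, and whether the posterior retains the adaptivity for which the $\ell_1$ penalty was chosen.

**Related works.** The MAP is the trend filtering estimator. Over signals whose derivative of order $k-1$ has bounded variation, it attains the minimax mean squared error $n^{-2k/(2k+1)}$ [2], [3], whereas linear estimators are limited to $n^{-(2k-1)/(2k)}$ [4]. Bayesian versions have been assessed by simulation [5], [6], [7]. The question of their convergence rate is raised in [5], and limited local adaptivity of the Laplace prior is observed in [6].

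The closest theorem is due to Lassas and Siltanen [8]. For $k=1$ and a fixed measurement, they show that a suitably scaled total variation prior and its posterior become Gaussian as the grid is refined. There the information in the data stays fixed. Here it grows, the number of effective parameters is unbounded, and accuracy is needed at the vanishing scale of the posterior standard deviation. Laplace priors on the coefficients in a basis are better understood: they contract slowly for sparse vectors [9], yet can beat linear rates in wavelet bases [10]. For Gaussian smoothing priors, intervals go back to Wahba [11], and the variance ratio appearing in Theorem 5 is known (see e.g. [12]). To our knowledge, no Gaussian approximation with growing data, coverage theorem or sharp rate was available for the $\ell_1$ difference prior.

Several ideas are borrowed. The Cramér transform of a prior is used as a penalty in maximum entropy on the mean [13] and in mean-field inference [14]. Posterior central limit theorems for product priors under weak interaction are given in [15]; the interaction between increments considered here has unbounded norm. Random walks in weak confining potentials are studied in [16], and cavity fields are combined with Stein's method in [17].

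**Goals, contributions and outline.** Section II describes the model and the smooth criterion that governs the posterior. Section III states the Gaussian approximation (Theorem 3). It is deterministic, its assumptions can be checked on the data, and its error does not depend on $n$ for a Gaussian likelihood. Section IV derives the coverage and the threshold at which it fails (Theorem 5), and treats the model of [1] (Proposition 7). Section V gives the contraction rate and shows that selecting $\lambda$ by marginal likelihood destroys coverage near a change of trend (Theorem 8). Complete proofs are in the Supplementary material.

**Notations.** The forward difference is $(\Delta x)_t=x_{t+1}-x_t$. The order $k\ge1$ is fixed, and
$$D:=\Delta^k\in\mathbb R^{(n-k)\times n},\qquad B:=\lambda D,\qquad \ell:=\min(\lambda^{1/k},n).$$
The Euclidean norm is $\|\cdot\|$, the canonical vectors are $e_t$, and $\partial_v$ is the derivative along $v$. The letter $G$ denotes a standard Gaussian variable, and $\mathbb P(|G|\le q_\alpha)=1-\alpha$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k$ and on the constant $K\ge1$ of the assumptions. We write $a_n\ll b_n$ for $a_n=o(b_n)$.

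## II. Trend Filtering Bayesian Model

### A. A statistical model

Let $f_t:\mathbb R\to(-\infty,+\infty]$ be convex and lower semi-continuous negative log-likelihoods. The posterior density on $\mathbb R^n$ is
$$\pi(\theta)\propto\exp\Big(-\sum_{t=1}^nf_t(\theta_t)-\|B\theta\|_1\Big).\tag{1}$$

**Example 1 (Gaussian denoising).** The data are $y=\theta^0+\xi$ with $\xi\sim\mathcal N(0,I_n)$, and $f_t(x)=(y_t-x)^2/2$.

**Example 2 (Reproduction number).** In [1], the count $Z_t$ is, given the past, Poisson with mean $R_t\Phi^Z_t+O_t$, where $\Phi_t^Z=\sum_{u=1}^{\tau_\phi}\Phi_uZ_{t-u}$. The outliers $O_t$ have independent Laplace priors of parameter $\lambda_O$, and the penalty on $R\ge0$ is $\lambda_R\|\Delta^2R\|_1/\sqrt6$. Let $N$ be the order of magnitude of the counts and set $\theta=\sqrt N R$. Integrating out the outliers gives (1) with $k=2$, $\lambda=\lambda_R/\sqrt{6N}$ and $f_t(x)=\psi_{Z_t}(x\Phi_t^Z/\sqrt N)$ for $x\ge0$, where
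$$e^{-\psi_Z(x)}:=\int_{x+o>0}(x+o)^Ze^{-(x+o)}e^{-\lambda_O|o|}\,\mathrm do.\tag{2}$$
The function $\psi_Z$ is convex by Prékopa's theorem.

### B. Bayesian estimators

Let $\pi_t$ be the posterior law of $\theta_t$. The credibility interval $\mathcal I_t$ has as endpoints its quantiles of orders $\alpha/2$ and $1-\alpha/2$.

The standard Laplace law has cumulant generating function $-\ln(1-u^2)$. Its convex conjugate is
$$\Psi(z):=\sqrt{1+z^2}-1-\ln\frac{1+\sqrt{1+z^2}}2.\tag{3}$$
This function is smooth, with $\Psi(z)\sim z^2/4$ at zero and $\Psi(z)\sim|z|$ at infinity. The estimator that describes the posterior is
$$m:=\operatorname*{Argmin}_\theta\ \sum_tf_t(\theta_t)+\sum_i\Psi\big((B\theta)_i\big).\tag{4}$$

## III. Gaussian Approximation of the Posterior

### A. Assumptions

**A1.** The criterion (4) has a minimizer $m$, and $\|Bm\|_\infty\le K$.

**A2.** There exist $h_t\in[1/K,K]$, $\varepsilon\ge0$ and $r\in(0,\infty]$ such that each $f_t$ is $C^2$ on $\{x:|x-m_t|\le r\}$, with $|f_t''-h_t|\le\varepsilon$ on this set.

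Both are conditions on the observed data; no sampling model is involved. Define
$$H:=\mathrm{diag}(h_t),\qquad W:=\mathrm{diag}\big(\Psi''((Bm)_i)\big),\qquad\Sigma:=(H+B^\top WB)^{-1}.$$

### B. Main result

**Theorem 3.** *There exist $c,C>0$ such that, under A1 and A2 with $\varepsilon\le c$ and $\ell\ge C$, for every $t$ we have $c/\ell\le\Sigma_{tt}\le C/\ell$ and*
$$\big\|\pi_t-\mathcal N(m_t,\Sigma_{tt})\big\|_{\rm TV}\le C\Big(\frac{\ln\ell}{\sqrt\ell}+\varepsilon+e^{-c\,r\sqrt\ell/\ln n}\Big).\tag{5}$$
*If $r=\infty$, then also $\int(\theta_t-m_t)^2\,\mathrm d\pi\le C/\ell$.*

*Proof.* One increment can be moved by one prior standard deviation, with $\theta_t$ held fixed, at a cost $O(1/\ell)$ for all other terms of the potential. Two integrations by parts along this move show that the increment responds to the rest of the system as a Gaussian variable would. This yields closed equations for the posterior means, then moment bounds, and finally (5) by Stein's method. The detailed proof is in Section VII of the Supplementary material. ∎

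### C. Interpretation

**Remark 4.** In Example 1, A2 holds with $\varepsilon=0$ and $r=\infty$, and the error is $C\ln\ell/\sqrt\ell$ whatever $n$. Since $\Sigma^{-1}$ is banded, the approximate intervals $m_t\pm q_\alpha\sqrt{\Sigma_{tt}}$ require one smooth convex minimization and $O(n)$ further operations.

The constant $K$ in A1 is arbitrary, so the theorem covers situations where $m$ is a nonlinear function of the data. When $\|Bm\|_\infty$ is small, (4) is close to the Whittaker (or Hodrick–Prescott) criterion with penalty $\lambda^2\|D\theta\|^2/4$. The posterior then averages the data over about $\ell$ dates, wherever the MAP places its knots.

## IV. Coverage of the Credibility Intervals

### A. Assessment set-up

The data are now random and $n\to\infty$. The true signal $\theta^0$, the parameter $\lambda$ and the $h_t$ are deterministic and may depend on $n$. Throughout this section, $\ln^2n\ll\ell\ll n$.

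**A3.** There exist $h_t\in[1/K,K]$, a fixed $\sigma>0$, a sequence $\varepsilon_n\ll1/\sqrt{\ln n}$ and martingale differences $(\xi_t,\mathcal F_t)$ such that:

1. $\mathbb E[e^{|\xi_t|/K}\mid\mathcal F_{t-1}]\le K$ and $\max_t|\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]-\sigma^2h_t|=o_P(1)$;
2. $\max_t|f_t'(\theta_t^0)+\xi_t|=o_P(\ell^{-1/2})$;
3. with probability tending to one, for all $t$ and $|x-\theta_t^0|\le1/K$, the function $f_t$ is $C^2$ and $|f_t''(x)-h_t|\le\varepsilon_n+K|x-\theta^0_t|$.

A correct likelihood has $\sigma=1$, and overdispersed data have $\sigma>1$. A3 holds in Example 1, and in logistic and log-linear Poisson regression with bounded $\theta^0$.

A date $t=t_n$ is *interior* if $\min(t,n-t)\gg\ell$. It is *regular* if it is interior or equal to $n$, and $\max_{|s-t|\le M\ell}|h_s-h_t|\to0$ for every $M$. Coverage is governed by
$$\Gamma:=\ell^{\,k-1/2}\,\|D\theta^0\|_1.$$

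### B. Exact coverage

**Theorem 5.** *Assume A3.*

*(a) If $\Gamma\to0$, then $\liminf_n\min_t\mathbb P(\theta^0_t\in\mathcal I_t)\ge\mathbb P(\sigma|G|\le q_\alpha)$, which equals $1-\alpha$ when $\sigma=1$. At regular dates,*
$$\mathbb P(\theta_t^0\in\mathcal I_t)\to\mathbb P\Big(\sigma|G|\le q_\alpha\sqrt{\tfrac{2k}{2k-1}}\Big).\tag{6}$$
*At regular interior dates, the half-length of $\mathcal I_t$ is*
$$(1+o_P(1))\,q_\alpha\Big(\frac1{2\pi}\int_{\mathbb R}\frac{\mathrm d\omega}{h_t+\lambda^2\omega^{2k}/2}\Big)^{1/2}.\tag{7}$$

*(b) Suppose that $D\theta^0$ has a single nonzero entry, at an index $i\in[\ell,n-\ell]$, and that $1\ll\Gamma\ll\sqrt\ell$. Then $\mathbb P(\theta_t^0\in\mathcal I_t)\to0$ uniformly over a set of at least $c\ell$ dates within distance $\ell$ of $i$.*

*Proof.* With high probability, A1 and A2 hold and $m$ is close to a linear smoother. Its bias is at most of order $\Gamma$ posterior standard deviations, and a single knot attains this order. See Section VIII. ∎

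For $k=2$, $\sigma=1$ and $\alpha=0.05$, the limit (6) is $0.976$. It applies at the knots of $\theta^0$ and on the last day.

Consider the usual class $\mathcal B_n(V):=\{\theta:\|D\theta\|_1\le Vn^{1-k}\}$ with $V>0$ fixed, and define
$$\lambda_{\rm MAP}:=n^{\frac{k(2k-1)}{2k+1}},\qquad\lambda_{\rm cov}:=n^{\frac{2k(k-1)}{2k-1}},\qquad\lambda_{\rm post}:=n^{k-\frac12}.$$
The MAP is minimax over this class for $\lambda\asymp\lambda_{\rm MAP}$ [3]. For every $k\ge2$ we have $\lambda_{\rm MAP}\ll\lambda_{\rm cov}\ll\lambda_{\rm post}$.

**Corollary 6.** *In Example 1 with $k\ge2$, let $P_n:=\inf_{\theta^0\in\mathcal B_n(V)}\min_t\mathbb P(\theta_t^0\in\mathcal I_t)$. If $\ln^{2k}n\ll\lambda\ll\lambda_{\rm cov}$, then $\liminf P_n\ge1-\alpha$. If $\lambda_{\rm cov}\ll\lambda\ll n^k$, then $P_n\to0$.*

*Proof.* On $\mathcal B_n(V)$ we have $\Gamma\le V(\lambda/\lambda_{\rm cov})^{1-1/(2k)}$, with equality for a single knot of maximal size. Moreover $\Gamma/\sqrt\ell\le V(\ell/n)^{k-1}\to0$. Theorem 5 applies to any sequence of signals, which gives uniformity. ∎

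This justifies, in this setting, the practice of sampling with a parameter tuned for the MAP. The intervals are valid because the posterior smooths much less than its mode. For $k=2$ their length is of order $n^{-3/10}$, while the root mean squared error of the MAP is $O(n^{-2/5})$.

### C. Credibility intervals for the reproduction number

**Proposition 7 (Example 2, continued).** *Fix $\lambda_O>0$ and positive weights $\Phi_u$ summing to one. Let the counts follow the renewal model without outliers, with $|R^0_t-1|\le K/n$ and given initial counts in $[N/K,KN]$. Assume $N\gg n\ln^2n$. Then A3 holds with $\sigma=1$ (and a larger constant $K$), and the last date and all interior dates are regular.*

*Proof.* The counts concentrate around their means, and the first two derivatives of (2) are close to those of the Poisson likelihood. See Section IX. ∎

The condition on $R^0$ keeps the incidence within a bounded factor over the period. Theorem 5 thus applies to the posterior of [1]. When $\Gamma\to0$, (7) gives the half-length of the interval for $R_t$ at interior dates in closed form:
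$$(1+o_P(1))\;q_\alpha\,(3/16)^{1/8}\,Z_t^{-3/8}\,\lambda_R^{-1/4}.$$

## V. Contraction Rate and Hyperparameter Selection

Data-driven selection of the hyperparameters is left open in [1]. Consider Example 1 and the posterior risk
$$\mathcal R(\lambda):=\frac1n\int\|\theta-\theta^0\|^2\,\mathrm d\pi.$$
The marginal likelihood of $\lambda$ is the density of $Dy$ when $B\theta$ has independent standard Laplace entries. Constants in the next theorem may also depend on $V$.

**Theorem 8.** *Let $k\ge1$.*

*(a) For every $V$, $\ \mathcal R(\lambda_{\rm post})=O_P(n^{-(2k-1)/(2k)})$ uniformly over $\theta^0\in\mathcal B_n(V)$.*

*There exists $V_0=V_0(k)>0$ such that, if $D\theta^0=Vn^{1-k}e_{\lfloor n/2\rfloor}$ with $0<V\le V_0$, the following hold with probability tending to one.*

*(b) $\inf_{\lambda>0}\mathcal R(\lambda)\ge c\,n^{-(2k-1)/(2k)}$.*

*(c) Every $\hat\lambda$ whose marginal likelihood is at least half of the supremum satisfies $\hat\lambda\ge\lambda_{\rm post}/\ln^kn$. The intervals computed with $\hat\lambda$ miss $\theta^0_t$ at $c\,n^{1-1/(2k)}/\ln n$ dates or more around the knot.*

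*Proof.* Part (a) follows from a prior mass estimate and log-concavity. For (b), the posterior is too wide when $\lambda\le\lambda_{\rm post}$, whatever the data, and Theorem 3 shows that it rounds off the knot for all larger $\lambda$. Part (c) combines the latter fact with a test against small values of $\lambda$. See Section X. ∎

Part (b) holds simultaneously for all $\lambda$. It therefore applies to every data-driven choice, and to every hyperprior, since a hierarchical posterior is a mixture of the laws (1). The best contraction rate over $\mathcal B_n(V)$ is thus exactly the minimax rate of *linear* estimators, and one knot is enough to force it.

## VI. Conclusions

The posterior attached to an $\ell_1$ difference penalty is described by the smooth criterion (4). It does not inherit the local adaptivity of its mode. For $k\ge2$, its credibility intervals are nevertheless valid, with an explicit coverage, when $\lambda$ is tuned for the mode. They fail near a change of trend when $\lambda$ is tuned for the posterior itself.

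The constants are not numerically explicit, and grossly misreported counts can violate A1 or A2. No claim is therefore made about the five-week data sets analysed in [1]. The proof uses the linear independence of the rows of $D$, so total variation priors on images remain open.

---

# Supplementary material

## VII. Proof of Theorem 3

### A. Classical tools

Besides Prékopa's theorem, the following results are used.

- **(T1)** [18] If $X$ has density proportional to $e^{-U}$, with $U\in C^2$ and $\nabla^2U\succ0$, then $\mathrm{Var}\,g(X)\le\mathbb E[\nabla g^\top(\nabla^2U)^{-1}\nabla g]$.
- **(T2)** (See e.g. [19].) Let $X$ be real, with log-concave density $\eta$ and standard deviation $s$. With universal constants, $\mathbb P(|X|>x\,\mathbb E|X|)\le Ce^{-cx}$, $\ \sup\eta\le C/s$, and $\min\{\mathbb P(X\le x),\mathbb P(X>x)\}\le Cs\,\eta(x)$.
- **(T3)** [20] If $\mu$ is a log-concave probability, $A$ is symmetric and convex, and $x\ge1$, then $1-\mu(xA)\le(1-\mu(A))^{(x+1)/2}$.
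- **(T4)** [21] For every Borel set $A$, there is a Lipschitz function $\chi$ with $\|\chi\|_\infty\le\sqrt{\pi/2}$ and $\chi'(x)-x\chi(x)=\mathbf 1_A(x)-\mathbb P(G\in A)$ almost everywhere.

### B. The difference operator

Set $\|x\|_*^2:=\|x\|^2+\|Bx\|^2$. The bandwidth $\ell$ is assumed large throughout.

**Lemma 9.** *Let $J$ be an interval of $L\ge2k$ indices. With norms and differences taken inside $J$,*
$$L^{2j+1}\max_J|\Delta^jx|^2\le C\big(\|x\|_J^2+L^{2k}\|Dx\|_J^2\big),\qquad0\le j<k.\tag{8}$$
*Moreover $\ell^j\|\Delta^jx\|\le C\|x\|_*$ for $0\le j\le k$, and the $j$-th smallest nonzero singular value of $D$ is at least $c(j/n)^k$.*

*Proof.* Write $x=P+\tilde x$, where $P$ is the polynomial of degree less than $k$ that agrees with $x$ at the first $k$ points of $J$. Repeated summation gives $|\Delta^j\tilde x|\le L^{k-j-1/2}\|Dx\|_J$. Equivalence of norms on polynomials, after rescaling $J$ to $[0,1]$, gives $L^{2j+1}|\Delta^jP|^2\le C\|P\|_J^2$. This proves (8). Summing over overlapping intervals of length $\lfloor\ell\rfloor$ and using $\ell^k\le\lambda$ gives the second claim.

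For the last claim, split the indices into $p=\lceil j/k\rceil$ blocks of length at most $\lceil n/p\rceil$. Vectors vanishing at the first $k$ points of each block form a subspace of codimension at most $kp\le j+k-1$, on which $\|x\|\le\lceil n/p\rceil^k\|Dx\|$. Since $\dim\ker D=k$, the min-max principle concludes. ∎

Fix a smooth function $\zeta$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

**Lemma 10.** *For all $i\le n-k$ and $t\le n$, there is a vector $v$ such that $v_t=0$ and $Bv=e_i+\omega$ with $\omega_i=0$. The entries of $v$ and $\omega$ are bounded by $C/\ell$ and vanish at distance more than $3\ell$ from $i$.*

*Proof.* Let $p(s)=\prod_{j=1}^{k-1}(s-i-j)/(k-1)!$. Both sequences $p(s)\mathbf 1_{s>i}$ and $-p(s)\mathbf 1_{s\le i}$ are mapped to $e_i$ by $D$. One of them, say $P$, vanishes at $t$. Set $v_s=\lambda^{-1}\zeta((s-i)/\ell)P_s$, so that $|v_s|\le C\ell^{k-1}/\lambda\le C/\ell$.

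If $[j,j+k]\subset[i-\ell,i+\ell]$, then $(Bv)_j=\mathbf 1_{j=i}$. For other $j$, the entry $(Bv)_j$ is either zero or a $k$-th difference of $\zeta((s-i)/\ell)p(s)$. The $k$-th derivative of this function is $O(1/\ell)$. ∎

**Lemma 11.** *Let $H=\mathrm{diag}(h_t)$ and $W=\mathrm{diag}(w_i)$ have entries between two positive constants, and set $Q=H+B^\top WB$ and $\Sigma=Q^{-1}$. The $(s,t)$ entries of*
$$\Sigma,\qquad B\Sigma,\qquad W^{-1}-B\Sigma B^\top$$
*are bounded in absolute value by $C\ell^{-1}e^{-c|s-t|/\ell}$. Moreover $\Sigma_{tt}\ge(\Sigma H\Sigma)_{tt}\ge c/\ell$.*

In particular, the rows and columns of $\Sigma$, $B\Sigma$ and $B\Sigma B^\top$ have bounded $\ell_1$ norms.

*Proof.* ▶ **Localized vectors.** Say that $\nu$ is localized at $s$ if $\nu=p+B^\top q$, where $\|p\|^2+\|q\|^2\le C/\ell$ and $p,q$ vanish at distance more than $3\ell$ from $s$. By (8) and duality, $e_s$ is localized at $s$. We claim that for $\nu$ localized at $s$ and $\nu'=p'+B^\top q'$ localized at $t$,
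$$|\nu^\top\Sigma\nu'|\le C\ell^{-1}e^{-c|s-t|/\ell}.\tag{9}$$

We use the conjugation argument of Combes and Thomas [22]. Let $E_a=\mathrm{diag}(e^{a(j-t)/\ell})_j$, of the appropriate size, and let $B_a=E_aBE_{-a}$. Then
$$B_a=\lambda\big(e^{-a/\ell}\Delta+e^{-a/\ell}-1\big)^k.$$
If $\ell<n$, then $\lambda=\ell^k$, and Lemma 9 gives $\|(B_a-B)x\|\le C|a|\,\|x\|_*$ for $|a|\le1$. Take $|a|$ equal to a small constant, with the sign of $s-t$. If $\ell=n$, take $a=0$, which is enough for (9).

Put $x=E_a\Sigma\nu'$. Taking the inner product of $QE_{-a}x=\nu'$ with $E_ax$ gives
$$x^\top Hx+(B_{-a}x)^\top WB_ax=(E_ap')^\top x+(E_aq')^\top B_{-a}x.$$
The left side is at least $c\|x\|_*^2$ and the right side is at most $C\ell^{-1/2}\|x\|_*$. Hence $\|x\|_*\le C\ell^{-1/2}$. Since $\nu^\top\Sigma\nu'=(E_{-a}p)^\top x+(E_{-a}q)^\top B_ax$, (9) follows.

▶ **The three matrices.** The bound for $\Sigma$ is a case of (9). Let $v^i,\omega^i$ be given by Lemma 10, for any choice of the pinned date. The vector $\nu^i=Hv^i+B^\top W\omega^i$ is localized at $i$, and $Qv^i=w_iB^\top e_i+\nu^i$. Therefore
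$$w_i\Sigma B^\top e_i=v^i-\Sigma\nu^i,$$
which gives the bound for $B\Sigma$. Using this identity twice,
$$w_iw_j(B\Sigma B^\top)_{ji}=w_j(\mathbf 1_{i=j}+\omega^i_j)-(v^j)^\top\nu^i+(\nu^j)^\top\Sigma\nu^i.$$
The term $(v^j)^\top\nu^i=(v^j)^\top Hv^i+(e_j+\omega^j)^\top W\omega^i$ is $O(1/\ell)$ and vanishes for $|i-j|>6\ell$. This gives the third bound.

▶ **Lower bounds.** With $x_s=\zeta((s-t)/\ell)$, we have $\Sigma_{tt}\ge x_t^2/(x^\top Qx)\ge c/\ell$. Next let $x=\Sigma e_t$. Then $x^\top Qx=\Sigma_{tt}\le C/\ell$, so $|x_s-x_t|\le C|s-t|^{1/2}\ell^{-3/2}$ by Lemma 9. Thus $x_s\ge c/\ell$ at $c\ell$ indices or more, and $c/\ell\le x^\top Hx\le x^\top Qx$. ∎

### C. Exact recentering

Let $u_i=\Psi'((Bm)_i)$. By A1, $|u_i|\le\Psi'(K)<1$. Optimality in (4) reads $f_t'(m_t)=-(B^\top u)_t$. Hence, with $z=BX$, the posterior law of $X=\theta-m$ is
$$\mu\propto\exp\Big(-\sum_tF_t(X_t)-\sum_i\big[\,|z_i+(Bm)_i|-u_iz_i\big]\Big),\tag{10}$$
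where $F_t(x)=f_t(m_t+x)-f_t(m_t)-f_t'(m_t)x$. The potential is convex and coercive, so $\mu$ is proper. By the conjugacy defining $\Psi$, the density proportional to $\exp(-|z+(Bm)_i|+u_iz)$ has mean zero and variance $1/W_{ii}$. This is the reason for centering at $m$.

Until the last step of the proof, assume $r=\infty$ and $\varepsilon\le1/(2K)$.

To justify differentiation, fix $\varsigma\in(0,1]$; no constant below depends on it. For $\tau\in[0,1]$, define
$$\phi_i(z)=\sqrt{(z+z_i^\circ)^2+\varsigma^2}-\tau u_iz,$$
where $z_i^\circ$ is chosen so that the density $\eta_i\propto e^{-\phi_i}$ has mean zero. Let $1/w_i$ be its variance. Uniformly in $\varsigma$, $\tau$ and $i$,
$$|\phi_i'|\le2,\qquad c\le w_i\le C,\qquad z\phi_i'(z)\ge\phi_i(z)-\phi_i(0)\ge c|z|-C.\tag{11}$$

For $b\in\mathbb R^n$, let $\mu_{\tau,b}\propto e^{-U}$ with
$$U(X)=\sum_t\Big[\frac{1-\tau}2h_tX_t^2+\tau F_t(X_t)-\tau b_tX_t\Big]+\sum_i\phi_i(z_i).$$
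The law $\mu_{0,b}$ is even, and $\mu_{1,0}\to\mu$ in total variation as $\varsigma\to0$. Below, $\mathbb E$ refers to $\mu_{\tau,b}$, and $W,Q,\Sigma$ are built from these $w_i$. We have
$$\nabla U=QX-\tau b+\mathcal E+B^\top\rho,\qquad|\mathcal E_t|\le\varepsilon|X_t|,\qquad\rho_i:=\phi_i'(z_i)-w_iz_i.\tag{12}$$

Two crude bounds are needed:
$$\mathrm{Var}\,X_t\le2K,\qquad\mathbb E\,\phi_j''(z_j)\le C(1+1/\lambda).\tag{13}$$
The first is (T1). For the second, take $v=e_{j+k}/\lambda$, so that $\partial_vz_j=1$ and $\|Bv\|_1\le2^k$. Integration by parts gives $\mathbb E\,\partial_vU=0$ and
$$\mathbb E\,\phi_j''(z_j)=\mathbb E[\phi_j'(z_j)\,\partial_vU]\le2\sqrt{\mathrm{Var}\,\partial_vU}.$$
Now $\partial_vU$ is the sum of a bounded term and a $(2K/\lambda)$-Lipschitz function of $X_{j+k}$, which proves (13).

### D. Response of one increment

The variable $\rho_i$ is of order one, and would vanish identically for a Gaussian prior. The next lemma shows that its conditional mean is of second order. Write $\bar\phi_i=\mathbb E\,\phi_i'(z_i)$.

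**Lemma 12.** *Let $\delta=\bar\phi_i^{\,2}+1/\ell$. If $\delta\le c$, then for every $t$ and every measurable $\chi$ with $|\chi|\le1$,*
$$|\mathbb E[\chi(X_t)\rho_i]|\le C\delta\ln(1/\delta).$$

*Proof.* ▶ **The cavity field.** Let $v$ be given by Lemma 10 for $(i,t)$. Set $U_-=U-\phi_i(z_i)$ and $Y=-\partial_vU_-$. Since $\partial_vz_i=1$, we have $\partial_vU=\phi_i'(z_i)-Y$, and so $\mathbb EY=\bar\phi_i$. By (13),
$$\mathbb E|\partial_vY|=\mathbb E[v^\top\nabla^2U_-\,v]\le C(\|v\|^2+\|\omega\|^2)\le C/\ell.$$
Since $\nabla Y=-\nabla^2U_-\,v$ and $0\preceq\nabla^2U_-\preceq\nabla^2U$, (T1) bounds $\mathrm{Var}\,Y$ by the same quantity. Hence
$$\mathbb EY^2+\mathbb E|\partial_vY|\le C\delta.\tag{14}$$

Drop the index $i$ and put $\mathcal Ag=\phi'g-g'$. Because $v_t=0$, the factor $\chi=\chi(X_t)$ is constant along $v$. For Lipschitz functions $g(z)$ and $S(X)$, integration by parts along $v$ gives
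$$\mathbb E[\chi\,S\,\mathcal Ag(z)]=\mathbb E[\chi\,g(z)\,(\partial_vS+SY)].\tag{15}$$

▶ **Tails of the increment.** Apply (15) with $\chi=S=1$ and $g(z)=z$. By (11), (14) and (T2),
$$c\,\mathbb E|z|-C\le\mathbb E[zY]\le C\sqrt\delta\,\mathbb E|z|.$$
For small $\delta$ this gives $\mathbb E|z|\le C$. By (T2), $z$ has uniform exponential tails under $\mu_{\tau,b}$, as it does under $\eta$.

▶ **Two integrations by parts.** Let $\tilde z$ be $z$ clipped to $[-L,L]$, with $L\ge1$, and set
$$g_0=\phi'-w(\tilde z-\mathbb E_\eta\tilde z).$$
Then $\mathbb E_\eta g_0=0$, $\ \|g_0\|_\infty\le CL$, and $\mathbb E|g_0(z)-\rho|\le Ce^{-cL}$.

For a bounded $g$ with $\mathbb E_\eta g=0$, the function $\mathcal Tg(z)=\eta(z)^{-1}\int_z^\infty g\eta$ solves $\mathcal A\mathcal Tg=g$. By (T2), $\|\mathcal Tg\|_\infty\le C\|g\|_\infty$, and the equation then shows that $\mathcal Tg$ is Lipschitz. Set
$$g_1=\mathcal Tg_0,\qquad g_2=\mathcal T(g_1-\mathbb E_\eta g_1).$$
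Both are bounded by $CL$. Since $w\,\mathbb E_\eta z^2=1$,
$$\mathbb E_\eta g_1=\mathbb E_\eta[zg_0]=1-w\,\mathbb E_\eta[z\tilde z]=O(e^{-cL}).$$
Apply (15) first with $(g,S)=(g_1,1)$ and then with $(g,S)=(g_2,Y)$:
$$\mathbb E[\chi g_0]=\mathbb E[\chi Yg_1]=(\mathbb E_\eta g_1)\,\mathbb E[\chi Y]+\mathbb E[\chi g_2\,(\partial_vY+Y^2)].$$
By (14), $|\mathbb E[\chi\rho]|\le Ce^{-cL}+CL\delta$. Choose $L=C\ln(1/\delta)$. ∎

### E. Moment bounds

**Lemma 13.** *Under $\mu_{1,0}$, we have $\max_t\mathbb EX_t^2+\max_i\bar\phi_i^{\,2}\le C/\ell$.*

*Proof.* ▶ **Means.** Under $\mu_{\tau,b}$, put $\kappa=\|\mathbb EX\|_\infty+\|\bar\phi\|_\infty$ and $s=\max_t\sqrt{\mathrm{Var}\,X_t}$. Since $\mathbb E\nabla U=0$, (12) gives
$$\mathbb EX=\Sigma\big(\tau b-\mathbb E\mathcal E-B^\top\mathbb E\rho\big),\qquad\bar\phi=WB\,\mathbb EX+\mathbb E\rho.$$
Suppose $\kappa\le\kappa_0$, where $\kappa_0$ is a small constant. Lemma 11 and Lemma 12 with $\chi=1$ yield
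$$\kappa\le C\Big(\frac{\|b\|_1}\ell+\varepsilon(\kappa+s)+\kappa^2\ln\frac1\kappa+\frac{\ln\ell}\ell\Big).$$
For small $\kappa_0$ and $\varepsilon$, the terms in $\kappa$ are absorbed by the left side, so that
$$\kappa\le C_1\big(\|b\|_1/\ell+\varepsilon s+\ell^{-1/2}\big).\tag{16}$$

By (13), the right side of (16) is at most $\kappa_0/2$ when $\|b\|_1\le c_0\ell$, provided $c_0$, $\varepsilon$ and $1/\ell$ are small. For such $b$, the quantity $\kappa$ can therefore take no value in $(\kappa_0/2,\kappa_0]$. It is continuous in $\tau$, and it vanishes at $\tau=0$ by symmetry. Hence (16) holds at $\tau=1$ for all $\|b\|_1\le c_0\ell$.

▶ **Variances.** Set $\tau=1$, and let $s_j$ be the supremum of $s$ over $\|b\|_1\le j\sqrt\ell$. We claim that
$$s_j\le C(j+1)\ell^{-1/2}+\tfrac12s_{j+1},\qquad j\ge0.\tag{17}$$
If $j+1>c_0\sqrt\ell$, this follows from (13). Otherwise, take $\|b\|_1\le j\sqrt\ell$ and a coordinate $X_t$ whose standard deviation $a$ under $\mu_{1,b}$ is at least $\ell^{-1/2}$. Let $b'=b+e_t/a$, so that $\|b'\|_1\le(j+1)\sqrt\ell$. Put $\hat X=(X_t-\mathbb E_bX_t)/a$. Convexity of the cumulant generating function gives
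$$\mathbb E_{b'}X_t-\mathbb E_bX_t\ge a\ln\mathbb E_be^{\hat X}\ge ca.$$
The last step uses $e^x-1-x\ge e^{-|x|}-1+|x|$, Jensen's inequality, and $\mathbb E_b|\hat X|\ge c$ from (T2). Bounding both means by (16) gives $a\le C(j+1)\ell^{-1/2}+C\varepsilon s_{j+1}$. This proves (17) for small $\varepsilon$.

The $s_j$ are bounded, so iterating (17) gives $s_0\le C\ell^{-1/2}$. Inequality (16) with $b=0$ completes the proof. ∎

### F. Conclusion

The bounds on $\Sigma_{tt}$ are in Lemma 11.

▶ **Case $r=\infty$.** Work under $\mu_{1,0}$. Let $v=\Sigma e_t$ and $\hat X=X_t/\sqrt{\Sigma_{tt}}$. By (12),
$$\partial_vU=X_t+v^\top\mathcal E+(Bv)^\top\rho.$$
For $\chi$ as in (T4), integration by parts along $v$ gives
$$\mathbb E[\chi'(\hat X)-\hat X\chi(\hat X)]=\Sigma_{tt}^{-1/2}\,\mathbb E\big[\chi(\hat X)\big(v^\top\mathcal E+(Bv)^\top\rho\big)\big].$$
By Lemma 11, $\|v\|_1+\|Bv\|_1\le C$. By Lemmas 12 and 13, the right side is at most
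$$C\sqrt\ell\,\big(\varepsilon\ell^{-1/2}+\ell^{-1}\ln\ell\big)$$
in absolute value. Take the supremum over $A$ in (T4) and let $\varsigma\to0$. The $w_i$ converge to $\Psi''((Bm)_i)$, and (5) follows. The moment bound follows from Lemma 13 and Fatou's lemma.

▶ **Case $r<\infty$.** Extend each $F_t''$ beyond $[-r,r]$ by its values at the endpoints, and let $\tilde\mu$ be the resulting law (10). The previous case applies to $\tilde\mu$. By its moment bound, (T2) and a union bound, there is $r_0=C\ln n/\sqrt\ell$ such that
$$\tilde\mu(\|X\|_\infty>xr_0)\le e^{-x}\quad\text{for all }x\ge1.$$

Take $x=r/r_0$. We may assume $x\ge8$, since (5) is trivial otherwise. Let $p=\mu(\|X\|_\infty\le r)>0$. The laws $\mu$ and $\tilde\mu$ are proportional on this cube, so $\mu(\|X\|_\infty\le r_0)\ge p/2$. By (T3), $1-p\le e^{-xp/4}$. This first forces $p\ge1/2$, and then $1-p\le e^{-x/8}$. Hence $\|\mu-\tilde\mu\|_{\rm TV}\le2e^{-x/8}$, which gives (5). ∎

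## VIII. Proof of Theorem 5

### A. Two deterministic lemmas

Define
$$\Sigma^0=(H+B^\top B/2)^{-1},\qquad\bar\theta=\Sigma^0H\theta^0,\qquad m^0=\bar\theta-\Sigma^0f'(\theta^0),$$
where $f'(\theta)=(f_t'(\theta_t))_t$. Then
$$\bar\theta-\theta^0=-\tfrac12\Sigma^0B^\top B\theta^0,\qquad B\bar\theta=\big(I-\tfrac12B\Sigma^0B^\top\big)B\theta^0.$$
With $\gamma=\|B\theta^0\|_1/\ell$, Lemma 11 gives
$$\|\bar\theta-\theta^0\|_\infty+\|B\bar\theta\|_\infty\le C\min(\gamma,\|\theta^0\|_\infty),\qquad\|\bar\theta-\theta^0\|^2+\|B\bar\theta\|^2\le C\gamma^2\ell.\tag{18}$$

**Lemma 14.** *Suppose that the bound in A3(3) holds, and let $\kappa=\|m^0-\theta^0\|_\infty+\|Bm^0\|_\infty$. If $\kappa+\varepsilon_n\le c$, then $m$ exists and*
$$\|m-m^0\|_\infty+\|B(m-m^0)\|_\infty\le C(\varepsilon_n+\kappa)\kappa\le\kappa.$$

*Proof.* A vector $x$ is stationary for (4) if and only if
$$x=m^0-\Sigma^0\big[f'(x)-f'(\theta^0)-H(x-\theta^0)\big]-\Sigma^0B^\top\big[\Psi'(Bx)-Bx/2\big].$$
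On the convex set $\|x-m^0\|_\infty+\|B(x-m^0)\|_\infty\le\kappa$, the two brackets have entries $O((\varepsilon_n+\kappa)\kappa)$ and $O(\kappa^3)$. By Lemma 11, the right side maps this set into itself, with the stated bound. Brouwer's theorem provides a stationary point. It is the unique minimizer, because (4) is convex, and strictly convex near that point. ∎

**Lemma 15.** *Let $D\theta^0=\pm d\,e_i$ with $d>0$ and $L\le i\le n-L$. Let $x$ satisfy $\|Dx\|_\infty\le Md/L$, where $M\ge1$ and $L\ge8kM$. Then $|x_t-\theta_t^0|\ge c\,dL^{k-1}$ at $cL$ dates or more within distance $L$ of $i$, where $c=c(k,M)$.*

*Proof.* Let $S=\lfloor L/(4kM)\rfloor$. The $k$-th difference with step $S$ is
$$(\Delta_S^kx)_t=\sum_{j_1,\dots,j_k=0}^{S-1}(Dx)_{t+j_1+\dots+j_k}.$$
Hence $|\Delta_S^kx|\le dS^{k-1}/(4k)$. The numbers $|(\Delta_S^k\theta^0)_t|$ sum to $dS^k$, are at most $dS^{k-1}$, and at most $kS$ of them are nonzero. At least $S/2$ of them are therefore no smaller than $dS^{k-1}/(2k)$.

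For each such $t$, one of the dates $t,t+S,\dots,t+kS$ satisfies $|x-\theta^0|\ge2^{-k}dS^{k-1}/(4k)$. Each date is counted at most $k+1$ times. ∎

### B. Coverage

▶ **Endpoints of the intervals.** Here $\gamma=\Gamma/\sqrt\ell\to0$. The rows of $\Sigma^0$ and $B\Sigma^0$ have entries $O(1/\ell)$ and squared norms $O(1/\ell)$. Bernstein's inequality for martingales and a union bound give, with probability tending to one,
$$\|\Sigma^0\xi\|_\infty+\|B\Sigma^0\xi\|_\infty\le C\sqrt{\ln n/\ell}.\tag{19}$$
By (18) and A3(2), Lemma 14 applies with $\kappa\le C(\gamma+\sqrt{\ln n/\ell})$. Its error is $o(\gamma+\ell^{-1/2})$, because $\varepsilon_n\sqrt{\ln n}\to0$ and $\ell\gg\ln^2n$.

Also $\|Bm\|_\infty\le2\kappa\to0$. Thus A1 holds, the entries of $W$ tend uniformly to $1/2$, and $\Sigma_{tt}/\Sigma^0_{tt}\to1$ uniformly. Choose $r$ with $\ln n/\sqrt\ell\ll r\ll1$. Then A2 holds with $\varepsilon=\varepsilon_n+K(r+2\kappa)\to0$. By Theorem 3, uniformly in $t$, the endpoints of $\mathcal I_t$ are
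$$\bar\theta_t+(\Sigma^0\xi)_t\pm q_\alpha\sqrt{\Sigma_{tt}^0}+o_P(\gamma+\ell^{-1/2}).\tag{20}$$

▶ **Part (b).** Put $d=\|D\theta^0\|_1$. By (18), $\|D\bar\theta\|_\infty\le Cd/\ell$. Lemma 15 with $L=\ell$ gives $c\ell$ deterministic dates at which $|\bar\theta_t-\theta_t^0|\ge c\gamma$. Since $\gamma\gg\ell^{-1/2}$ and $\mathbb E(\Sigma^0\xi)_t^2\le C/\ell$, all other terms in (20) are $o_P(\gamma)$ at any such date. This proves (b).

▶ **Part (a).** Now $\gamma=o(\ell^{-1/2})$, so the bias is negligible by (18). By Lemma 11 and A3(1), the martingale central limit theorem [23] applies to $(\Sigma^0\xi)_t$ along any sequence of dates, with variance $\sigma^2(\Sigma^0H\Sigma^0)_{tt}\asymp1/\ell$. Hence, uniformly in $t$,
$$\mathbb P(\theta_t^0\in\mathcal I_t)=\mathbb P\Big(\sigma|G|\le q_\alpha\sqrt{\Sigma^0_{tt}/(\Sigma^0H\Sigma^0)_{tt}}\Big)+o(1).$$
The ratio is at least one, which proves the lower bound.

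▶ **The ratio at a regular date.** Pass to a subsequence along which $h_t\to h$. Let $\Omega=\mathbb R$ for an interior date and $\Omega=(-\infty,0]$ for $t=n$. For $a>0$, define
$$T_n(a):=\ell\big[(aH+B^\top B/2)^{-1}\big]_{tt}=\max_x\Big\{2x_t-\frac1\ell\Big(a\,x^\top Hx+\frac12\|\ell^kDx\|^2\Big)\Big\}.$$
We claim that $T_n(a)$ converges to
$$T(a):=\max_{\varphi\in H^k(\Omega)}\Big\{2\varphi(0)-\int_\Omega\Big(ah\,\varphi^2+\frac12|\varphi^{(k)}|^2\Big)\Big\}.$$

Taking $x_s=\varphi((s-t)/\ell)$ with $\varphi\in C_c^\infty(\mathbb R)$ gives $\liminf T_n\ge T$. Conversely, the maximizers satisfy $\|x\|_*^2\le C\ell$. By Lemma 9, the linear interpolants of $\ell^j\Delta^jx$, as functions of $(s-t)/\ell$, are bounded in $H^1$ for $j<k$. Along a subsequence they converge locally uniformly to the successive derivatives of some $\varphi$, and $\ell^kDx$ converges weakly to $\varphi^{(k)}$. Lower semi-continuity gives $\limsup T_n\le T$.

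The substitution $\varphi(s)=\tilde\varphi(a^{1/(2k)}s)$ shows that $T(a)=a^{-1+1/(2k)}T(1)$. The $T_n$ are convex, so their derivatives converge as well. Therefore
$$\frac{(\Sigma^0H\Sigma^0)_{tt}}{\Sigma^0_{tt}}=-\frac{T_n'(1)}{T_n(1)}\to1-\frac1{2k},$$
which proves (6). For $\Omega=\mathbb R$, the Fourier transform gives $T(1)=\frac1{2\pi}\int(h+\omega^{2k}/2)^{-1}\mathrm d\omega$. With (20), this proves (7). ∎

## IX. Proof of Proposition 7

Constants may depend on $\Phi$ and $\lambda_O$.

▶ **The counts.** The means satisfy $\bar Z_t=R_t^0\sum_u\Phi_u\bar Z_{t-u}$, so $cN\le\bar Z_t\le CN$. The companion matrix of $(\Phi_u)$ is stochastic and primitive, so one of its powers strictly contracts oscillations. The factor $R^0_t$ perturbs each step by $O(N/n)$. Hence
$$|\bar Z_{t+1}-\bar Z_t|\le CN(1/n+e^{-ct}).\tag{21}$$

Let $M_t=Z_t-R^0_t\Phi_t^Z$. Solving the linear recursion gives $Z_t-\bar Z_t=\sum_{s\le t}A_{ts}M_s$, with deterministic $0\le A_{ts}\le e^K$. Let $t_*$ be the first date at which $Z_t>2\bar Z_t$, and set
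$$\xi_t=\frac{M_t\mathbf 1_{t\le t_*}}{R_t^0\sqrt N},\qquad h_t=\frac{\bar Z_t}{N(R_t^0)^2}.$$
For $t\le t_*$, the variable $M_t$ is conditionally a centered Poisson variable of variance $O(N)$. This gives the exponential moment in A3(1).

Apply Bernstein's inequality to the stopped sums and take a union bound. With probability tending to one, they are all $O(\sqrt{Nn\ln n})=o(N)$. On this event $t_*>n$. Thus, with probability tending to one,
$$\max_t|Z_t-\bar Z_t|\le C\sqrt{Nn\ln n},\qquad\max_t|M_t|\le C\sqrt{N\ln n}.\tag{22}$$
The conditional variance $\Phi_t^Z/(NR^0_t)$ is then $h_t+o(1)$ uniformly, which completes A3(1). Regularity of the stated dates follows from (21) and $\ell\ll n$.

▶ **The likelihood.** Let $Z$ be large and $|x-Z|\le Z^{2/3}$. Put $g_Z(x)=x^Ze^{-x}\mathbf 1_{x>0}$, and let $\langle\cdot\rangle$ denote the average over $o$ with the weight in (2). By log-concavity,
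$$g_{Z-j}(x+o)\le g_{Z-j}(x)\,e^{\lambda_O|o|/2},\qquad j=0,1,2.$$
Also $g_Z(x+o)\ge g_Z(x)/2$ for $|o|\le1$. Thus $\langle|o|^l\,(x/(x+o))^j\rangle\le C$ for $0\le j,l\le2$, and
$$\psi_Z'(x)=1-\Big\langle\frac Z{x+o}\Big\rangle=1-\frac Zx+O(Z^{-1}),$$
$$\psi_Z''(x)=\Big\langle\frac Z{(x+o)^2}\Big\rangle-\mathrm{Var}\Big(\frac Z{x+o}\Big)=\frac Z{x^2}+O(Z^{-2}).$$
On the event (22), these expansions apply whenever $|\theta_t-\theta_t^0|\le1$. They give
$$f_t'(\theta_t^0)=-\xi_t+O(N^{-1/2}),\qquad f_t''(\theta_t)=h_t+O\big(\sqrt{n\ln n/N}\big).$$
Since $N\gg n\ln^2n$ and $\ell\le n$, A3(2) and A3(3) follow. ∎

## X. Proof of Theorem 8

Here $H=I$. Put $\ell_*=n^{1-1/(2k)}$, so that $\lambda_{\rm post}=\ell_*^k$ and the claimed rate is $1/\ell_*$.

### A. Upper bound

The posterior is the product of a $k$-dimensional Gaussian law on $\ker D$ and a law on $E=(\ker D)^\perp$. The first factor contributes $O_P(1/n)$ to the risk, so we work on $E$ and take $\theta^0\in E$. Let $\Pi_\lambda$ be the prior on $E$, under which $z=B\theta$ has independent standard Laplace entries. Take $\lambda=\lambda_{\rm post}$.

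▶ **Prior mass.** Let $\nu_0\propto e^{-\|\theta\|^2/2}\,\Pi_\lambda$. A standard Laplace variable is Gaussian with an exponential variance of mean $2$. Condition on these variances and apply Jensen's inequality to the resulting determinant. With the singular value bound of Lemma 9,
$$\frac12\mathbb E_{\nu_0}\|\theta\|^2+\mathrm{KL}(\nu_0\|\Pi_\lambda)=-\ln\int e^{-\|\theta\|^2/2}\,\mathrm d\Pi_\lambda\le\frac12\ln\det\big(I+2(BB^\top)^{-1}\big)\le\frac{Cn}{\ell_*}.$$

Under $\nu_0$, the density $p_i$ of $z_i$ is even and log-concave. It is also the density of $z_i$ under the law on $\mathbb R^n$ with potential $U=\|\theta\|^2/2+\|B\theta\|_1$. With $v=e_{i+k}/\lambda$, this gives $2p_i(0)=\|p_i'\|_1\le\mathbb E|\partial_vU|\le C$. Hence, for every real $a$,
$$\mathbb E_{\nu_0}\big[|z_i+a|-|z_i|\big]=\int_0^{|a|}\nu_0(|z_i|\le s)\,\mathrm ds\le Ca^2.$$

Let $\nu$ be the translate of $\nu_0$ by $\bar\theta$. The translation increases the divergence from $\Pi_\lambda$ by at most $C\|B\bar\theta\|^2$. Since $\gamma^2\ell_*\le V^2n/\ell_*$, (18) gives
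$$\mathbb E_\nu\|\theta-\theta^0\|^2+\mathrm{KL}(\nu\|\Pi_\lambda)\le Cn/\ell_*.$$
Markov's inequality and $\mathrm{KL}(\nu\|\Pi_\lambda)\ge\nu(A)\ln(1/\Pi_\lambda(A))-\ln2$ then give
$$\Pi_\lambda(\|\theta-\theta^0\|\le r)\ge e^{-r^2},\qquad r^2=Cn/\ell_*.\tag{23}$$

▶ **From prior mass to contraction.** We use concavity in the radius, as done in [24] for constrained least squares. With $x=\theta-\theta^0$, the function
$$\Lambda(s)=\ln\int_{\|x\|\le s}e^{\xi^\top x}\,\mathrm d\Pi_\lambda$$
is nondecreasing, and concave by Prékopa's theorem. Jensen's inequality and (23) give
$$\mathbb E\Lambda(2r)\le2r^2,\qquad\Lambda(r)\ge-r^2+\xi^\top\bar x,\tag{24}$$
for a deterministic $\bar x$ with $\|\bar x\|\le r$. Thus $a=(\Lambda(2r)-\Lambda(r))/r\ge0$ satisfies $\mathbb Ea\le3r$.

For $s\ge r$, concavity gives $\Lambda(2s)-\Lambda(r)\le2as$. Therefore
$$\pi(s\le\|x\|\le2s)\le e^{-s^2/2+2as+r^2/2}\le e^{-s^2/4}\quad\text{for }s\ge16a+2r.$$
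Summing over dyadic shells gives $\int\|x\|^2\,\mathrm d\pi\le C(a+r)^2=O_P(n/\ell_*)$. This proves (a).

### B. Lower bound

Let $d=Vn^{1-k}$. Adding an element of $\ker D$ to the signal translates the posterior. We may therefore take $\theta^0$ to vanish before the knot, so that $\|\theta^0\|_\infty\le V$.

▶ **Small $\lambda$.** Let $\lambda\le\lambda_{\rm post}$, and smooth $|\cdot|$ as in Section VII. The proof of (13) is valid for all data and all $\lambda>0$. It gives $\mathbb E\nabla^2U\preceq I+C\lambda_{\rm post}^2D^\top D$, where the expectation is under the smoothed posterior. For $v_s=\zeta((s-t)/\ell_*)$, integration by parts gives
$$\mathrm{Cov}(\theta_t,\partial_vU)=1,\qquad\mathbb E(\partial_vU)^2=v^\top\mathbb E[\nabla^2U]\,v\le C\ell_*.$$
Hence $\mathrm{Var}\,\theta_t\ge c/\ell_*$. Removing the smoothing, $\mathcal R(\lambda)\ge c/\ell_*$ for every $y$.

▶ **Large $\lambda$.** Let $L\in\{\ell_*,\ \ell_*/\ln n\}$. In both cases $dL^{k-1/2}\gg\sqrt{\ln n}$.

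First, (19) holds simultaneously for all $\lambda\ge L^k$, with probability tending to one. Indeed, by the singular value decomposition and Lemma 9, the derivatives of $\Sigma^0$ and $B\Sigma^0$ with respect to $\ln\lambda$ have operator norms at most $C\min(1,n^k/\lambda)$. These matrices thus describe curves of length $O(\ln n)$. A union bound over a net of mesh $n^{-2}$, together with $\|\xi\|\le2\sqrt n$, proves the claim.

Work on this event. If $V\le V_0$ with $V_0$ small, (18) and Lemma 14 show that A1 holds for all $\lambda\ge L^k$, and that
$$\|Dm\|_\infty\le\frac C\lambda\Big(\gamma+\sqrt{\frac{\ln n}\ell}\Big)\le C\Big(\frac dL+\frac{\sqrt{\ln n}}{L^{k+1/2}}\Big)\le\frac{Cd}L.$$
Apply Lemma 15 and the moment bound of Theorem 3. For each $\lambda\ge L^k$, there are at least $cL$ dates around the knot at which
$$|m_t-\theta_t^0|\ge c\,dL^{k-1}\gg L^{-1/2},\qquad\int(\theta_t-m_t)^2\,\mathrm d\pi\le C/L.\tag{25}$$
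With $L=\ell_*$, this gives $\mathcal R(\lambda)\ge c\,d^2\ell_*^{2k-1}/n=cV^2/\ell_*$. This proves (b).

### C. Marginal likelihood

Let $L=\ell_*/\ln n$. By (25) and Chebyshev's inequality, the intervals miss the signal at $cL$ dates or more for every $\lambda\ge L^k$. It remains to show that $\hat\lambda\ge L^k$.

Let $\mathbb M_\lambda$ be the marginal law of $Dy$, and let $\mathcal L(\lambda)$ be its density with respect to the true law. Identifying $\theta^0$ with its projection on $E$,
$$\mathcal L(\lambda)=\int e^{\xi^\top x-\|x\|^2/2}\,\mathrm d\Pi_\lambda.$$
By (24), with probability tending to one,
$$\mathcal L(\lambda_{\rm post})\ge e^{\Lambda(r)-r^2/2}\ge e^{-Cn/\ell_*}.\tag{26}$$

Let $S=C_2L$, with $C_2$ a large constant. Choose $p\asymp n/S$ translates $\zeta^1,\dots,\zeta^p$ of $\zeta(\cdot/S)$ whose supports are at distance more than $k$ from each other and from the ends. Put $T_j=(\zeta^j)^\top D(y-\theta^0)$. Under the true law, the $T_j$ are independent centered Gaussian variables of variance at most $CS^{1-2k}$. Hence the event
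$$A=\Big\{\sum_jT_j^2\le2CpS^{1-2k}\Big\}$$
has probability tending to one.

Under $\mathbb M_\lambda$, given the noise, the $T_j$ are independent and log-concave, with variances at least $cS/\lambda^2$. By (T2), their densities are at most $C\lambda/\sqrt S$. The ball defining $A$ has volume at most $(CS^{1/2-k})^p$. For $C_2$ large,
$$\mathbb E[\mathcal L(\lambda)\mathbf 1_A]=\mathbb M_\lambda(A)\le(C\lambda S^{-k})^p\le(\lambda/L^k)^pe^{-2p}.$$

The function $\lambda^{k-n}\mathcal L(\lambda)$ is nonincreasing. Thus $\sup_{\lambda\le L^k}\mathcal L(\lambda)\le e\sum_{j\ge0}\mathcal L(L^ke^{-j/n})$, and
$$\mathbb E\Big[\mathbf 1_A\sup_{\lambda\le L^k}\mathcal L(\lambda)\Big]\le Cne^{-2p}.$$
Since $p\asymp(n/\ell_*)\ln n$, this supremum is at most $e^{-p}$ with probability tending to one. By (26), it is then less than $\mathcal L(\lambda_{\rm post})/2$. This proves (c). ∎
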